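# A SHORT PROOF OF WEAK AND LINEAR CONVERGENCE FOR ALTERNATED INERTIAL SINGLE PROJECTION ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tan, Petruşel, Qin and Yao proposed three alternated inertial single projection algorithms for solvable variational inequalities with a Lipschitz continuous operator on a real Hilbert space. Their theorems assert weak convergence when the operator is pseudo-monotone and sequentially weakly continuous, and R-linear convergence when it is strongly pseudo-monotone. We give one short, self-contained proof of all six theorems. The extrapolated points follow a relaxed iteration without inertia, and one descent inequality for these points covers the three algorithms. Weak cluster points are identified by testing at a single feasible point. The proof covers all the original parameters and gives a wider range for the two subgradient extragradient algorithms.

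**Key Words and Phrases:** Variational inequality, alternated inertia, relaxation, pseudo-monotone operator, Fejér monotonicity, linear convergence.

**2020 Mathematics Subject Classification:** 47J20, 47J25, 65K15.

## 1. Introduction

The purpose of this paper is to simplify the convergence theory of three projection algorithms. Throughout, $\mathcal H$ is a real Hilbert space, $C\subset\mathcal H$ is nonempty, closed and convex, and $A:\mathcal H\to\mathcal H$ is an operator. We write $\mathrm{VI}(C,A)$ for the set of solutions of the problem

$$\text{find } p\in C \text{ such that } \langle Ap,x-p\rangle\ge 0\quad\text{for all } x\in C. \tag{VIP}$$

The extragradient method of Korpelevich [7] projects onto $C$ twice per iteration. The projection and contraction method of He [5] and the subgradient extragradient method of Censor, Gibali and Reich [3] do so only once. Mu and Peng [11] suggested adding an inertial term at every second iteration, and Shehu and Iyiola [13] applied this idea to pseudo-monotone variational inequalities. Alternated inertia for fixed point problems is studied in [6, 9].

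Tan, Petruşel, Qin and Yao [14] combined these methods with relaxation and a non-monotonic step size. Their three algorithms can be written as one scheme with two variants, (E) and (P).

---

**Algorithm 1.1** (Algorithms 3.1–3.3 of [14]).

**Initialization:** Choose $x_0,x_1\in\mathcal H$, one of the two variants, and parameters as in Section 3. For $n=1,2,\dots$ carry out the following steps.

**Step 1.** Put $w_n=x_n$ if $n$ is even, and $w_n=x_n+\alpha_n(x_n-x_{n-1})$ if $n$ is odd.

**Step 2.** Put $s_n=\sigma\lambda_n$ and $y_n=P_C(w_n-s_nAw_n)$. Stop if $y_n=w_n$. Otherwise put

$$\lambda_{n+1}=\min\left\{\frac{\mu q_n\|w_n-y_n\|}{\|Aw_n-Ay_n\|},\ \xi_n\lambda_n+\zeta_n\right\}, \tag{1.1}$$

where the quotient is read as $+\infty$ if $Aw_n=Ay_n$.

**Step 3.** Write

$$u_n=w_n-y_n,\qquad d_n=u_n-s_n(Aw_n-Ay_n),\qquad \eta_n=\frac{\langle u_n,d_n\rangle}{\|d_n\|^2},$$

with $\eta_n=0$ if $d_n=0$, and let $T_n=\{x\in\mathcal H:\langle w_n-s_nAw_n-y_n,x-y_n\rangle\le0\}$. Put $x_{n+1}=(1-\theta)w_n+\theta z_n$, where

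$$\text{(E)}\quad z_n=P_{T_n}(w_n-bs_nAy_n),\qquad\text{or}\qquad\text{(P)}\quad z_n=w_n-\gamma\eta_nd_n.$$

---

In terms of the parameter $\beta$ of [14], Algorithm 3.1 there is (E) with $(\sigma,b)=(1,\beta)$, Algorithm 3.2 is (E) with $(\sigma,b)=(\beta,1/\beta)$, and Algorithm 3.3 is (P) with $\sigma=\beta$.

The main result of [14] is the weak convergence of these algorithms (Theorems 3.1–3.3), supplemented by linear rates (Theorems 4.1–4.3). The proofs derive a two-step estimate for $\{x_{2n}\}$ for each algorithm, with two cases for $\beta$ in each of the first two. For the fact that weak cluster points are solutions, they refer to [13]. The customary proof of that fact, found in Vuong [15] and in Boţ, Csetnek and Vuong [1], has several stages. It sets aside the zeros of $A$, selects tolerances $\varepsilon_k\downarrow0$ and a subsequence, perturbs the test point by $\varepsilon_kAy_{n_k}/\|Ay_{n_k}\|^2$, shows that the perturbation vanishes, and applies Minty's lemma. The same perturbation is used in recent work such as [16].

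Our proof has three ingredients.

1. We follow $\{w_n\}$, which obeys a one-step relaxed iteration. The equivalence of alternated inertia and alternated relaxation was pointed out by Iutzeler and Hendrickx [6, Section 3.3].
2. We measure progress by $\|d_n\|$ in both variants. This use of $d_n$, followed by completion of a square, comes from the analysis of unrelaxed methods for monotone problems by Cai, Gu and He [2] and by Dong, Jiang and Gibali [4]. We keep the relaxation parameter inside the square, and no cases for $\beta$ arise.
3. We replace the perturbation argument by a test at one fixed point of $C$ (Lemma 3.3). The point is chosen on a segment, as in the classical device of Minty [10].

Section 2 fixes the terminology. Sections 3 and 4 prove weak and linear convergence. Section 5 contains two examples, and Section 6 concludes.

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence and $[x,y]$ for the segment joining $x$ and $y$. The metric projection onto a nonempty closed convex set $K$ satisfies

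$$\langle x-P_Kx,\ y-P_Kx\rangle\le0\qquad(x\in\mathcal H,\ y\in K). \tag{2.1}$$

**Definition 2.1.** The operator $A$ is

1. *pseudo-monotone on $C$* if, for $x,y\in C$, the inequality $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$;
2. *$\delta$-strongly pseudo-monotone on $C$*, where $\delta>0$, if the same inequality implies $\langle Ay,y-x\rangle\ge\delta\|y-x\|^2$;
3. *sequentially weakly continuous on $C$* if $y_k\in C$ and $y_k\rightharpoonup p$ imply $Ay_k\rightharpoonup Ap$.

A sequence $\{x_n\}$ converges *R-linearly* to $p$ if $\|x_n-p\|=O(\rho^n)$ for some $\rho\in(0,1)$.

**Lemma 2.1** (Opial [12]). *Let $S\subset\mathcal H$ be nonempty. Suppose that $\|w_n-p\|$ converges for each $p\in S$ and that all weak sequential cluster points of $\{w_n\}$ lie in $S$. Then $\{w_n\}$ converges weakly to a point of $S$.*

*Proof.* The sequence is bounded, so it suffices to show that any two cluster points $p,p'$ coincide. Since $\|w_n-p\|^2-\|w_n-p'\|^2$ converges, so does $\langle w_n,p-p'\rangle$. Thus $\langle p,p-p'\rangle=\langle p',p-p'\rangle$, and $p=p'$. □

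## 3. Main results

The following conditions are in force in Sections 3 and 4.

- **(A1)** $\mathrm{VI}(C,A)\ne\emptyset$.
- **(A2)** $A$ is $L$-Lipschitz continuous on $\mathcal H$, with $L>0$, and pseudo-monotone on $C$.
- **(A3)** $\lambda_1>0$, $\mu\in(0,1)$, $1\le q_n\to1$, $\xi_n\ge1$, $\zeta_n\ge0$, and $\sum_n(\xi_n-1+\zeta_n)<\infty$.
- **(A4)** The parameters $\sigma,\theta,b,\gamma$ are positive and $0\le\alpha_n\le\alpha$. With $\kappa:=\sigma\mu$ and $\tau:=\theta(1+\alpha)$, we have $\kappa<1$ and

$$\tau+\tfrac12b(1+\kappa)<2\ \text{ in variant (E)},\qquad \gamma\tau<2\ \text{ in variant (P)}.$$

**Remark 3.1.** The hypotheses of [14] imply these conditions. Only (A4) needs checking. Each of the three algorithms there has $\sigma\mu<1$. For the first two, Conditions (C5) and (C6) of [14] require

$$\alpha<\frac{B+2(1-\theta)}{2\theta},\qquad B=\min\{b,2-b\}-b\kappa,$$

where $B$ is the number denoted there by $\beta^*$ and $\beta^\dagger$, respectively. This says that $\tau<1+B/2$, and $1+B/2\le2-\frac12b(1+\kappa)$. For the third algorithm, Condition (C7) requires $\alpha<2/(\gamma\theta)-1$, that is, $\gamma\tau<2$.

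If the algorithm stops, then $y_n$ solves (VIP) by (2.1). We therefore consider only infinite runs, so that $u_n\neq0$ for all $n$.

### 3.1. Relaxation and step sizes

Put $h_n=w_n-z_n$, so that $x_{n+1}=w_n-\theta h_n$. If $n$ is odd, then $w_{n+1}=x_{n+1}$. If $n$ is even, then $x_n=w_n$, and hence $w_{n+1}=w_n-\theta(1+\alpha_{n+1})h_n$. In both cases

$$w_{n+1}=w_n-t_nh_n\ \text{ with } t_n\in[\theta,\tau],\qquad\text{and}\qquad x_{n+1}\in[w_n,w_{n+1}]. \tag{3.1}$$

It is therefore enough to study $\{w_n\}$.

The first assertion of the next lemma is standard for rules like (1.1); see [8, 14]. The second refines the familiar bound $\eta_n>1/2$; compare [2].

**Lemma 3.1.** *The sequence $\{s_n\}$ converges to a positive number. There are numbers $\kappa_n\to\kappa$ such that, for all large $n$,*

$$\|d_n\|\ge(1-\kappa_n)\|u_n\|>0\qquad\text{and}\qquad\eta_n\ge\frac1{1+\kappa_n}>\frac12. \tag{3.2}$$

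*Proof.* The quotient in (1.1) is at least $\mu/L$, so $\lambda_n\ge m:=\min\{\lambda_1,\mu/L\}$ by induction. Hence $\lambda_{n+1}\le(1+e_n)\lambda_n$, where $e_n=\xi_n-1+\zeta_n/m$ is nonnegative and summable. The sequence $\log\lambda_n+\sum_{k\ge n}e_k$ is thus non-increasing and bounded below. It follows that $\lambda_n$, and with it $s_n$, converges to a positive number.

Put $\kappa_n=\kappa q_n\lambda_n/\lambda_{n+1}$. Then $\kappa_n\to\kappa<1$, and (1.1) gives $\|d_n-u_n\|\le\kappa_n\|u_n\|$. Consequently $(1-\kappa_n)\|u_n\|\le\|d_n\|\le(1+\kappa_n)\|u_n\|$. Once $\kappa_n<1$, expanding $\|d_n-u_n\|^2\le\kappa_n^2\|u_n\|^2$ yields

$$2\langle u_n,d_n\rangle\ge\|d_n\|^2+(1-\kappa_n^2)\|u_n\|^2\ge\Big(1+\frac{1-\kappa_n}{1+\kappa_n}\Big)\|d_n\|^2=\frac{2\|d_n\|^2}{1+\kappa_n}.\qquad\square$$

### 3.2. The descent inequality

Since $w_n-s_nAw_n-y_n=d_n-s_nAy_n$, the definition of $T_n$ and (2.1) give

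$$C\subset T_n=\{x:\langle d_n,x-y_n\rangle\le s_n\langle Ay_n,x-y_n\rangle\}. \tag{3.3}$$

For $p\in\mathrm{VI}(C,A)$ we have $\langle Ap,y_n-p\rangle\ge0$. By (3.3) and pseudo-monotonicity,

$$\langle d_n,y_n-p\rangle\ge s_n\langle Ay_n,y_n-p\rangle\ge0. \tag{3.4}$$

**Lemma 3.2.** *There are $c>0$ and $N$ such that*

$$\|w_{n+1}-p\|^2\le\|w_n-p\|^2-c\|d_n\|^2\qquad\text{for all } n\ge N \text{ and } p\in\mathrm{VI}(C,A). \tag{3.5}$$

*Proof.* Take $n$ so large that (3.2) holds, and drop the index $n$ where possible. Let $r=b$ in variant (E) and $r=\gamma\eta>0$ in variant (P). In both variants

$$\langle h,z-p\rangle\ge r\langle d,z-y\rangle. \tag{3.6}$$

In (P) this follows from (3.4), because $h=rd$. In (E) we have $p,z\in T_n$, and (2.1), (3.4) and (3.3) give in turn

$$\langle h,z-p\rangle\ge bs\langle Ay,z-p\rangle\ge bs\langle Ay,z-y\rangle\ge b\langle d,z-y\rangle.$$

Now $w-p=h+(z-p)$, $z-y=u-h$ and $\langle d,u\rangle=\eta\|d\|^2$. Thus (3.1) and (3.6) give

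$$\|w_n-p\|^2-\|w_{n+1}-p\|^2=t\big[(2-t)\|h\|^2+2\langle h,z-p\rangle\big]\ge tQ,$$

where

$$Q=(2-t)\|h\|^2-2r\langle d,h\rangle+2r\eta\|d\|^2.$$

In (E) we have $t\le\tau<2$, and completing the square in $h$ gives

$$Q\ge b\Big(2\eta-\frac b{2-t}\Big)\|d\|^2\ge b\Big(\frac2{1+\kappa_n}-\frac b{2-\tau}\Big)\|d\|^2.$$

In (P), substituting $h=\gamma\eta d$ gives

$$Q=\gamma(2-\gamma t)\eta^2\|d\|^2\ge\tfrac14\gamma(2-\gamma\tau)\|d\|^2.$$

In each variant the last coefficient of $\|d\|^2$ is independent of $p$ and has a positive limit by (A4). Since $t\ge\theta$, (3.5) follows. □

### 3.3. Weak convergence

**Lemma 3.3.** *Let $\{y_k\}$ be any sequence in $C$ such that $y_k\rightharpoonup p$, $Ay_k\rightharpoonup Ap$ and*

$$\liminf_{k\to\infty}\langle Ay_k,x-y_k\rangle\ge0\qquad\text{for every }x\in C. \tag{3.7}$$

*Then $p\in\mathrm{VI}(C,A)$.*

*Proof.* Since $C$ is weakly closed, $p\in C$. Suppose that $\langle Ap,x-p\rangle<0$ for some $x\in C$. By continuity there is $\varepsilon\in(0,1)$ such that $v=p+\varepsilon(x-p)\in C$ satisfies $\langle Av,x-p\rangle<0$. Then

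$$\langle Av,y_k-v\rangle\to-\varepsilon\langle Av,x-p\rangle>0.$$

For large $k$, pseudo-monotonicity gives $\langle Ay_k,y_k-v\rangle\ge0$, and so

$$\langle Ay_k,x-y_k\rangle\le\langle Ay_k,x-v\rangle\to(1-\varepsilon)\langle Ap,x-p\rangle<0.$$

This contradicts (3.7). □

**Theorem 3.1.** *Assume (A1)–(A4), and let $A$ be sequentially weakly continuous on $C$. Then every infinite sequence $\{x_n\}$ generated by either variant of Algorithm 1.1 converges weakly to a point of $\mathrm{VI}(C,A)$.*

*Proof.* By (3.5), $\|w_n-p\|$ converges for every solution $p$, and $d_n\to0$. By (3.2), $w_n-y_n\to0$, so $\{y_n\}$ is bounded. For $x\in C$, (3.3) and Lemma 3.1 now give

$$\langle Ay_n,x-y_n\rangle\ge s_n^{-1}\langle d_n,x-y_n\rangle\to0.$$

Each weak sequential cluster point of $\{w_n\}$ is one of $\{y_n\}$, and hence is a solution by Lemma 3.3. By Lemma 2.1, $\{w_n\}$ converges weakly to a solution. Since $x_{n+1}\in[w_n,w_{n+1}]$, the sequence $\{x_n\}$ has the same weak limit. □

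By Remark 3.1, this theorem contains Theorems 3.1, 3.2 and 3.3 of [14].

**Remark 3.2.** Two side statements of [14] also follow.

1. Since $x_{2n}=w_{2n}$, (3.5) gives the Fejér property $\|x_{2n+2}-p\|\le\|x_{2n}-p\|$ for all solutions $p$ whenever $2n\ge N$. Example 5.2 shows that the restriction to large indices is necessary.
2. Weak continuity can be dropped if $A$ is monotone on $C$. In that case the point $v$ in the proof of Lemma 3.3 satisfies $\langle Ay_k,v-y_k\rangle\le\langle Av,v-y_k\rangle\to\varepsilon\langle Av,x-p\rangle<0$, which already contradicts (3.7).

## 4. Linear convergence rate

The rate follows from (3.5) and an error bound of a known type; compare [1, Section 2]. Weak continuity is not needed.

**Theorem 4.1.** *Assume (A1)–(A4), and let $A$ be $\delta$-strongly pseudo-monotone on $C$. Then (VIP) has exactly one solution $p$, and every infinite sequence $\{x_n\}$ generated by either variant of Algorithm 1.1 converges R-linearly to $p$.*

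*Proof.* Two solutions $p,p'$ satisfy $\delta\|p'-p\|^2\le\langle Ap',p'-p\rangle\le0$, so they coincide. By strong pseudo-monotonicity and (3.4),

$$\delta s_n\|y_n-p\|^2\le s_n\langle Ay_n,y_n-p\rangle\le\|d_n\|\,\|y_n-p\|.$$

By Lemma 3.1 there is therefore a constant $M>\sqrt c$ such that, for large $n$,

$$\|w_n-p\|\le\|u_n\|+\|y_n-p\|\le\Big(\frac1{1-\kappa_n}+\frac1{\delta s_n}\Big)\|d_n\|\le M\|d_n\|.$$

Then (3.5) gives $\|w_{n+1}-p\|\le\rho\|w_n-p\|$ for large $n$, where $\rho=(1-c/M^2)^{1/2}\in(0,1)$. For such $n$, (3.1) yields $\|x_{n+1}-p\|\le\|w_n-p\|=O(\rho^n)$. □

**Remark 4.1.** By Remark 3.1, this theorem contains Theorems 4.1, 4.2 and 4.3 of [14]. It also repairs a step in their derivation. Formula (4.5) of [14] rests on the inequality $\|x\|^2+\|y\|^2\le\|x+y\|^2$, which fails when $\langle x,y\rangle<0$. The proof above does not use that formula.

## 5. Theoretical examples

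The algorithms themselves are unchanged, so we refer to [14] for numerical experiments. The two examples below concern the scope of the statements.

**Example 5.1.** For variant (E) with $b<1$, Remark 3.1 shows that the bound on $\alpha$ in (A4) is strictly larger than the one in [14]. Take Algorithm 3.1 of [14] with $\theta=1$, $\beta=0.5$ and $\mu=0.3$. The original condition is $\alpha<0.175$, whereas (A4) allows $\alpha<0.675$.

**Example 5.2.** Let $\mathcal H=C=\mathbb R$ and $Ax=x$, so that the only solution is $0$. Take $x_1\ne0$ and

$$\sigma=b=\gamma=\theta=1,\quad\alpha=0,\quad\mu=\tfrac12,\quad\lambda_1=3,\quad\xi_n=1,\quad\zeta_n=0,$$

with $q_1=q_2=6$ and $q_n=1$ for $n\ge3$. These choices satisfy both our conditions and those of [14]. For $n\le3$ we have $\lambda_n=3$ and $y_n=-2x_n$. Hence $x_{n+1}=7x_n$ in variant (E) and $x_{n+1}=-2x_n$ in variant (P). In both cases $|x_4|>|x_2|$. Fejér monotonicity of the even iterates can therefore be asserted in general only from some index onward.

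## 6. Conclusions

The six convergence theorems of [14] follow from the single inequality (3.5) for the extrapolated points. Under (A1)–(A4), it gives weak convergence through Lemma 3.3 when $A$ is sequentially weakly continuous on $C$. It gives an R-linear rate through an error bound when $A$ is strongly pseudo-monotone on $C$. The argument needs no two-step estimates, no cases for $\beta$ and no perturbed test points, and it uses only elementary facts about Hilbert spaces.
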